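\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathcal{Z}}
\def\T{\mathcal{T}}
\def\reg{\mathcal{R}}
\def\one{\mathbf{1}}
\def\ind{\mathbb{I}}
\title{\textbf{Instance-Optimal Optimistic Regret Bounds for\\ Adversarial Markov Decision Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In an Adversarial Markov Decision Process (AMDP), cost predictors allow optimistic regret bounds, which scale with the prediction error. Each existing bound is tied to one measure of that error and is known to be tight, if at all, only for the hardest dynamics. We characterize the asymptotically optimal optimistic regret of \emph{every} AMDP with known transitions and bandit feedback, for \emph{every} monotone norm on the errors, up to a factor independent of the numbers of states and actions. A martingale problem on occupancy measures defines a complexity $\Gamma$ and a regularizer. With this regularizer, optimistic policy search with importance-weighted prediction errors $\sigma_t$ has expected regret at most $7\Gamma(\E\sum_t\|\sigma_t\|^2)^{1/2}$ plus a constant. For episodes of length $L$, a learner that selects one Markov policy per episode deterministically cannot improve on this by more than $O(\log L)$, and a randomized, history-dependent learner cannot improve on it by more than $O(L^{1/4})$. The lower bound rests on showing that importance weighting is nearly efficient when costs may be correlated across the steps of an episode. The results extend to announced changes of the dynamics and to finite policy classes, where the factor $L^{1/4}$ is tight up to logarithms.
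\end{abstract}

\section{Introduction}
An AMDP models a learner that repeatedly traverses a Markov decision process whose costs change arbitrarily between episodes \cite{zimin}. The learner sees only the costs on its own trajectory and competes with the best fixed policy. Such costs can often be forecast, and a good forecast should lower the regret.

Moon and Hashemi \cite{moon} studied this possibility with predictors $M_t$ that never exceed the costs $c_t$. Their algorithm, OREPS-OPIX, applies importance weighting to the error $\sigma_t=c_t-M_t$ and runs optimistic mirror descent on occupancy measures. Its expected regret scales with the $2/3$ power of a cumulative error. Log-barrier methods give square-root bounds of a similar kind \cite{weiluo,li}, with lower bounds for specially constructed MDPs.

These results do not say how much a predictor is worth in a \emph{given} MDP. That depends on how well the learner can steer and on where the errors can occur. Nor do they say whether importance weighting is the right way to use the feedback. A learner observes $L$ costs per episode and might compare them to cancel noise, which importance weighting never does. We address both questions for all dynamics and all monotone error norms at once. Our contributions are as follows.
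\begin{itemize}
\item We define a complexity $\Gamma$ of an MDP and a norm. We give an anytime algorithm with expected regret $7\Gamma(\E\sum_t\|\sigma_t\|^2)^{1/2}+O(1)$, which needs no bound on the cumulative error.
\item We prove that $\Gamma$ is asymptotically necessary, up to $O(\log L)$ for learners that select their occupancy measure deterministically and $O(L^{1/4})$ for general learners. Thus the design of \cite{moon} is universal: without implicit exploration, only its regularizer needs to be adapted to the problem. The general bounds of \cite{foster} carry a factor $\sqrt{\log|\Pi|}$ for a policy class $\Pi$, which here is polynomial in the number of states.
\item We deduce that every worst-case $\sqrt T$ guarantee has an optimistic version, and that guarantees for different kinds of error can be added.
\item We extend the characterization to changing dynamics and policy classes. There, randomizing over policies can reduce the regret by a factor $\tilde\Theta(L^{1/4})$, and never by more.
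\end{itemize}
These results are statistical. The additive constant, and the number of episodes at which the lower bound takes effect, depend on the instance. We also show that $\Gamma$ is NP-hard to approximate.

\section{Background and Related Work}
\begin{definition}
An episodic loop-free AMDP has finite, disjoint layers of states $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, a finite set of actions at each nonterminal state, a known transition function $P$ from each layer to the next, and costs $c_t\in[0,1]^\Z$. Here $\Z$ is the set of state-action pairs and $n=|\Z|$. Every state is reachable under some policy.
\end{definition}

\paragraph{Policy search in AMDP.}
A trajectory is $\tau=(z_0,\dots,z_{L-1})$ with $z_l=(x_l,a_l)$. The occupancy measure of a policy is $\rho(z)=\Pr(z\in\tau)$. These measures form a polytope $\Delta$ with relative interior $\Delta^\circ$ and direction space $\T=\operatorname{span}(\Delta-\Delta)$. We assume $\T\ne\{0\}$. Each $\rho$ induces the Markov policy $\pi_\rho(a|x)\propto\rho(x,a)$, whose trajectory law and expectation we denote by $\mu_\rho$ and $\E_\rho$. Inequalities and absolute values of vectors are coordinatewise.

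In episode $t$, an adversary that knows the learner's algorithm and the past chooses $0\le M_t\le c_t\le\one$ and reveals $M_t$. The learner commits to a policy with occupancy measure $\rho_t$. After the episode it receives the costs on its trajectory. The regret against a fixed $\rho^*\in\Delta$ is
\[
\reg_T(\rho^*)=\sum_{t=1}^T\langle\rho_t-\rho^*,c_t\rangle .
\]
A \emph{Markov learner} computes $\rho_t$ deterministically from its observations and runs $\pi_{\rho_t}$, as in \cite{zimin,moon,li}. A \emph{general learner} may also randomize privately over policies, and its actions may depend on the earlier states and actions of the episode.

We measure errors in a \emph{monotone} norm, meaning that $|\sigma|\le|\sigma'|$ implies $\|\sigma\|\le\|\sigma'\|$. Examples are weighted $\ell_p$ norms, mixed norms over layers, and $\max_{\rho\in\Delta}\langle\rho,\sigma^2\rangle^{1/2}$. We scale the norm so that $\|\cdot\|\ge\|\cdot\|_\infty$.

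\paragraph{Optimistic online learning.}
Learning with predictors goes back to \cite{chiang,rakhlin}, and we use the single-step update of \cite{joulani}. Wei and Luo \cite{weiluo} obtained optimistic bounds for bandits and semi-bandits. Li, Tsuchiya and Yamanishi \cite{li,li2} obtained second-order and path-length bounds for AMDPs. The worst-case rate under unknown transitions was recently settled in \cite{litsu,zhang}. The adversarial lower bounds in these works concern the hardest MDP of a given size.

\paragraph{Characterizations of regret.}
Under full information, Srebro, Sridharan and Tewari \cite{srebro} showed that mirror descent with a suitable regularizer is always nearly optimal. Our result is a counterpart for bandit feedback in MDPs. Building a regularizer from a martingale inequality is due to Pisier \cite{pisier}. Under partial feedback, mirror descent is linked to the information ratio \cite{zimmert,latgy}, which determines the asymptotic exponent of the regret \cite{lattimore}. The closest quantitative result is that of Foster, Rakhlin, Sekhari and Sridharan \cite{foster}. It covers far more feedback models, but it optimizes over estimators and has the $\sqrt{\log|\Pi|}$ factor mentioned above. For one-step problems with overlapping policies, \cite{eldowa} gives capacity-based upper bounds, and lower bounds for particular families.

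\paragraph{Correlated costs.}
Correlated noise was used for bandit lower bounds in \cite{dekel,cohen}. We use the multi-scale random walk of Dekel, Ding, Koren and Peres \cite{dekel}, run along the layers of one episode instead of across episodes. We analyze it by forward and backward martingales, an idea from \cite{lyons,naor}. The function to which we apply this idea is the conditional total cost used in \cite{lancewicki} for aggregate feedback.

\section{Optimistic Learning in AMDPs}
For a positive $\rho\in\Delta$, an error $\sigma$ and a trajectory $\tau\sim\mu_\rho$, let
\begin{equation}\label{eq:est}
\hat\sigma(z)=\frac{\sigma(z)}{\rho(z)}\ind\{z\in\tau\},\qquad \Sigma(\rho,\sigma)=\E_\rho[\hat\sigma\hat\sigma^\top].
\end{equation}
The unbiased cost estimator $\hat c_t=M_t+\hat\sigma_t$ is that of \cite{moon} with exploration parameter zero; see also \cite{weiluo}.

An estimate $\langle v,\hat\sigma\rangle$ is a sum of $L$ terms, and its second moment can exceed the sum of theirs by a factor $L$. To prove that this is unavoidable, we need noise that is correlated across layers but cannot be cancelled by comparing layers. The next lemma provides it. Throughout, let
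\[
\kappa=\begin{cases}3(1+\lceil\log_2L\rceil)&\text{for Markov learners},\\ 6\lceil\sqrt L\,\rceil^{1/2}&\text{for general learners.}\end{cases}
\]

\begin{lemma}\label{lem:mask}
For each of the two learner classes there is a positive definite $K\in\R^{L\times L}$ with unit diagonal and the following property. Let $\rho\in\Delta$ be positive, let $y=\sum_l\phi(z_l)$ for some $\phi\in\R^\Z$, and put $u(z)=\E_\rho[y\mid z\in\tau]$ and $\mathbf u=(u(z_0),\dots,u(z_{L-1}))$. If a learner of the class generates the trajectory law $\mu$, and its occupancy measure satisfies $|\rho'-\rho|\le\rho/(4L)$, then
\[
\E_\mu[\mathbf u^\top K^{-1}\mathbf u]\le\kappa^2\,\E_\rho[y^2].
\]
\end{lemma}

\paragraph{Efficiency property.}
Take $y=\langle v,\hat\sigma\rangle$. Shifting each cost by $\epsilon\sigma(z)u(z)$ changes $\langle v,c\rangle$ by $\epsilon\E_\rho y^2$. If the cost at a pair $z$ of layer $l$ has noise $\sigma(z)G_l$ with $G\sim N(0,K)$, the lemma bounds the Fisher information about $\epsilon$ by $\kappa^2\E_\rho y^2$. Every unbiased estimator of $\langle v,c\rangle$ then has variance at least $\E_\rho y^2/\kappa^2$. The same noise works for all directions $v$.

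\paragraph{The complexity of an AMDP.}
Let $\theta,\theta^1,\theta^2,\dots$ be independent with density $q(\theta)=\prod_i\cos^2(\pi\theta_i/2)$ on $[-1,1]^n$. Call $A\in\R^{n\times n}$ \emph{admissible} at $\rho\in\Delta^\circ$ if $\rho+A\theta\in\Delta^\circ$ and $|A\theta|\le\rho/(8L)$ for every $\theta\in[-1,1]^n$. Define
\begin{equation}\label{eq:g}
g(\rho,A)=\max_{\sigma\ge0,\ \|\sigma\|\le1}\tr\big[(A^\top\Sigma(\rho,\sigma)A)^{1/2}\big].
\end{equation}

\begin{definition}
A \emph{plan} of length $k$ is a point $\rho^1\in\Delta^\circ$ and a martingale $\rho^{j+1}=\rho^j+A^j\theta^j$, $j\le k$. Each $A^j$ is a Borel function of $\theta^1,\dots,\theta^{j-1}$ and is admissible at $\rho^j$. The \emph{complexity} $\Gamma>0$ is given by
\[
\Gamma^2=\sup_{k}\ \sup_{\text{plans of length }k}\ \E\sum_{j=1}^kg(\rho^j,A^j)^2 .
\]
\end{definition}

A plan is a schedule for disclosing a random comparator, and $g$ measures how hard the next piece is to estimate. The proof of Theorem \ref{thm:low} shows that $\Gamma<\infty$. The optimal value, viewed as a function of $\rho^1$, yields our regularizer. For a convex $R$ with Bregman divergence $D_R$, define the stability term
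\[
S_\eta(\rho,\hat\sigma)=\max_{\rho'\in\Delta}\Big\{\langle\rho-\rho',\hat\sigma\rangle-\tfrac1\eta D_R(\rho'\|\rho)\Big\}.
\]

\begin{lemma}\label{lem:reg}
There are $\eta_0>0$ and a continuous, strictly convex $R:\Delta\to[0,2\Gamma^2]$, differentiable at positive points, such that:
\begin{enumerate}
\item[(i)] the minimizer over $\Delta$ of $R$ plus any linear function is positive;
\item[(ii)] $\E_\rho S_\eta(\rho,\hat\sigma)\le2\eta\|\sigma\|^2$ for all $\eta\le\eta_0$, positive $\rho\in\Delta$ and $\sigma\in[0,1]^\Z$.
\end{enumerate}
\end{lemma}

Part (ii) holds arbitrarily close to the boundary of $\Delta$, so no forced exploration is needed. Its proof relies on the optimism condition $\sigma\ge0$. Algorithm \ref{alg} combines this regularizer with a stepsize rule in the style of AdaHedge \cite{rooij}.

\begin{algorithm}[h]
\caption{Optimistic policy search with the value regularizer}\label{alg}
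\begin{algorithmic}[1]
\REQUIRE $\Gamma$, and $R,\eta_0$ from Lemma \ref{lem:reg}
\STATE Set $\eta_1=\min\{\eta_0,2\Gamma^2/L\}$
\FOR{episodes $t=1,2,\dots$}
\STATE Receive $M_t$ and solve $\rho_t=\arg\min_{\rho\in\Delta}\ \eta_t\langle\rho,M_t+\sum_{s<t}\hat c_s\rangle+R(\rho)$
\STATE Run $\pi_{\rho_t}$ and form $\hat c_t=M_t+\hat\sigma_t$ using \eqref{eq:est}
\STATE Set $1/\eta_{t+1}=1/\eta_t+S_{\eta_t}(\rho_t,\hat\sigma_t)/(2\Gamma^2)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Optimistic Regret Bounds}
We first state the guarantee of the algorithm.

\begin{theorem}[Bandit -- Upper bound]\label{thm:up}
For every AMDP, monotone norm, adversary, $T$ and $\rho^*\in\Delta$, Algorithm \ref{alg} satisfies
\[
\E[\reg_T(\rho^*)]\le7\,\Gamma\sqrt{\E\sum_{t=1}^T\|\sigma_t\|^2}+C_0,
\]
where $C_0=4\Gamma^2/\eta_1$ depends only on the MDP and the norm.
\end{theorem}

The bound has no explicit dependence on $T$, and it is constant under perfect prediction. Its leading term is unchanged if the norm is rescaled. Our main result is that its coefficient is nearly optimal in every instance.

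\begin{theorem}[Bandit -- Lower bound]\label{thm:low}
Fix an AMDP, a monotone norm and one of the two learner classes. Let $\reg_T^*$ be the minimax value of $\max_{\rho^*}\E[\reg_T(\rho^*)]$ against adversaries with $\|\sigma_t\|\le1$ in every episode. Then
\[
\frac{\Gamma}{110\,\kappa}\le\liminf_{T\to\infty}\frac{\reg_T^*}{\sqrt T}\le\limsup_{T\to\infty}\frac{\reg_T^*}{\sqrt T}\le7\,\Gamma .
\]
The lower bound holds even if $\|c_t-\frac12\one\|\le1$ is also required.
\end{theorem}

For bounded $L$, this determines the regret within a constant factor, uniformly over state spaces, action sets, dynamics and norms. The last sentence of the theorem shows that obtaining an optimistic bound is essentially no harder than obtaining a worst-case one.

\begin{corollary}[Worst case -- Optimistic]\label{cor:free}
Suppose that, for infinitely many $T$, some learner without predictors has expected regret at most $B\sqrt T$ against all adversaries with $\|c_t-\frac12\one\|\le1$. Then, with the $\kappa$ of that learner's class, Algorithm \ref{alg} has expected regret at most $770\,\kappa B\,(\E\sum_t\|\sigma_t\|^2)^{1/2}+C_0$ for arbitrary costs and optimistic predictors.
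\end{corollary}

Errors often have several sources, such as a few large obstacles and a small disturbance everywhere. The learner observes only their sum, yet the optimal guarantees add.

\begin{corollary}[Several sources of error]\label{cor:sum}
Let finitely many monotone norms $\|\cdot\|_{(i)}$ have complexities $\Gamma_i$, and fix weights $w_i>0$. There are a Markov learner and a constant $C_0$, depending on the MDP, norms and weights, with the following guarantee. Whenever $\sigma_t=\sum_i\sigma_t^{(i)}$ and $\E\sum_t\|\sigma_t^{(i)}\|_{(i)}^2\le E_i$,
\[
\E[\reg_T(\rho^*)]\le7\Big(\sum_iw_i\Gamma_i^2\Big)^{1/2}\Big(\sum_iE_i/w_i\Big)^{1/2}+C_0 .
\]
For $w_i\propto\sqrt{E_i}/\Gamma_i$ the leading term is $7\sum_i\Gamma_i\sqrt{E_i}$.
\end{corollary}

\textbf{Proof highlights.}
Let $W(\rho)$ be the value of the best plan starting at $\rho$. Dynamic programming gives $W(\rho)\ge g(\rho,A)^2+\E W(\rho+A\theta)$. After smoothing, and away from the boundary, the Hessian $Q$ of $-W$ therefore satisfies
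\[
\tr(A^\top QA)\ge\big(\tr[(A^\top\Sigma A)^{1/2}]\big)^2 .
\]
Choosing $A=Q^{-1}\Sigma^{1/2}$ gives $\tr(\Sigma Q^{-1})\le1$, which is the stability bound. A small square-root term in the regularizer handles rarely visited pairs.

For the lower bound, the comparator is the endpoint of a plan. Phase $j$ hides $\theta^j$ for $N_j\propto g_j^2$ episodes, where $g_j=g(\rho^j,A^j)$. A learner that strays from the posterior mean of the comparator is charged directly. Otherwise Lemma \ref{lem:mask} applies, and the learner acquires only a constant amount of information about each direction of $\theta^j$. The phase then costs it order $g_j\sqrt{N_j}/\kappa$.

\section{Extension}
\subsection{Changing Dynamics and Policy Classes}
Consider finitely many MDPs of depth $L$ with disjoint sets of pairs, and let $\Z$ be the union of these sets. In each episode the adversary announces which MDP is in force, and costs and predictors vanish on the others. Let $\Pi$ be a finite class of Markov policies, each acting in all the MDPs, such that every pair is visited with positive probability by some policy in $\Pi$. The learner competes with $\Pi$ but may play any policy.

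Let $\Delta$ be the convex hull of the concatenated occupancy measures of $\Pi$. In \eqref{eq:g}, maximize also over the MDP that generates the trajectory, with $\sigma$ supported on that MDP.

\begin{theorem}[Policy classes -- Changing dynamics]\label{thm:ext}
With these definitions, Theorems \ref{thm:up} and \ref{thm:low} hold with the same constants, where $\one$ denotes the indicator of the MDP in force.
\end{theorem}

For $L=1$ this characterizes, within a universal constant, the asymptotic optimistic regret of contextual bandits with any finite sets of contexts and policies.

\subsection{The Price of Markov Exploration}
Two policies with the same occupancy measure have the same cost, but they can be very differently informative. For policy classes this makes the factor $L^{1/4}$ unavoidable.

\begin{theorem}[Markov -- General learners]\label{thm:gap}
For $L=k^2+1$ with $k\ge8$, there are a deterministic MDP and a class of $k+1$ policies with the following property under $\|\cdot\|_\infty$. For all large $T$, the minimax regret is $\Omega(L^{5/4}\sqrt T/\log L)$ for Markov learners and $O(L\sqrt{T\log L})$ for general learners.
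\end{theorem}

\section{An Example}
The complexity can vary polynomially among MDPs of one size, even for $L=2$. Take a graph on $J\ge2$ vertices with independence number $\alpha$, let $m=J^2$, and define the following AMDP.
\begin{itemize}
\item The actions at $x_0$ are the pairs $(j,i)\in[J]\times[m]$.
\item Layer $1$ has the states $y_{j,i}$ and, if reachable, $y_\bot$. Each has one action, so $n=\Theta(J^3)$.
\item Action $(j,i)$ draws a uniform vertex $j'$. It leads to $y_{j,i}$ if $j'=j$, to $y_{j',i'}$ with $i'$ uniform if $j'$ is adjacent to $j$, and to $y_\bot$ otherwise.
\item The norm is the weighted $\ell_\infty$ norm with weight $n$ on layer $0$ and weight $1$ on layer $1$.
\end{itemize}

\begin{theorem}[Dependence on the dynamics]\label{thm:graph}
In this AMDP, $\Gamma=\Omega(\sqrt{J\alpha})$ and $\Gamma=O(\sqrt{J\alpha\log J})$. Consequently, for every fixed $\epsilon\in(0,1/6)$, approximating $\Gamma$ within a factor $n^{1/6-\epsilon}$ is NP-hard.
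\end{theorem}

The optimal regret thus ranges from $\tilde\Theta(n^{1/6}\sqrt T)$ to $\tilde\Theta(n^{1/3}\sqrt T)$. Bounds in terms of $n\sum_t\|\sigma_t\|_\infty^2$ or $\sum_t\|\sigma_t\|_2^2$ give $\sqrt{nT}$ throughout this family. The hardness statement explains why a general characterization cannot be an easily evaluated formula.

\section{Conclusion}
One martingale quantity governs the value of cost predictors in every known AMDP, and optimistic policy search with importance weighting attains it. The remaining gap depends only on the episode length. We do not know whether the factor $L^{1/4}$ is needed when all policies are comparators, or whether $\log L$ is needed for Markov learners. Our lower bound uses an adaptive adversary and a learner that does not react to costs within an episode. Instance-optimal results without these assumptions, with high probability, or with unknown transitions are not addressed here.

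\appendix
\section{Proofs}
We use the following comparison twice. Suppose that at every state and pair of a trajectory $\tau$, the ratio of the occupancies under $\rho'$ and $\rho$ lies within $1\pm\frac1{4L}$. The transition probabilities cancel in the likelihood ratio, and $\big(\frac{4L+1}{4L-1}\big)^L\le2$. Hence
\begin{equation}\label{eq:ratio}
\tfrac12\mu_\rho(\tau)\le\mu_{\rho'}(\tau)\le2\mu_\rho(\tau).
\end{equation}

\subsection{Proof of Lemma \ref{lem:mask}}
By homogeneity, assume $\E_\rho y^2=1$. Write $u_l=u(z_l)=\E_\rho[y\mid z_l]$, so $\E_\rho u_l^2\le1$. Let
\[
F_l=\E_\rho[y\mid z_0,\dots,z_l],\qquad B_l=\E_\rho[y\mid z_l,\dots,z_{L-1}].
\]
By the Markov property, $F_l$ is obtained from $y$ by replacing the terms after $l$ with their mean given $z_l$. Likewise $B_l$ replaces the terms before $l$, and $u_l$ replaces both. Thus $u_l=F_l+B_l-y$. Since $F$ is a martingale and $B$ is a reverse martingale, each has orthogonal increments. For intervals $[s_i,t_i]$ with disjoint interiors, this gives
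\begin{equation}\label{eq:incr}
\sum_i\E_\rho(u_{t_i}-u_{s_i})^2\le2\sum_i\E_\rho(F_{t_i}-F_{s_i})^2+2\sum_i\E_\rho(B_{t_i}-B_{s_i})^2\le4 .
\end{equation}

Give each layer $l$ a parent $p(l)<l$, or no parent. Set $G_l=G_{p(l)}+\xi_l$ with independent $\xi_l\sim N(0,v_l)$, where terms indexed by a missing parent are zero. The covariance $K_0$ of $G$ satisfies
\[
\mathbf u^\top K_0^{-1}\mathbf u=\sum_l(u_l-u_{p(l)})^2/v_l .
\]
In both constructions below, $K_0$ has diagonal at most one. Raising its diagonal to one gives $K$ with $K^{-1}\preceq K_0^{-1}$.

\emph{Markov learners.} Let $h=\lceil\log_2L\rceil$ and $v_l=1/(1+h)$. For $l\ge1$, obtain $p(l)$ by clearing the lowest nonzero binary digit of $l$. Each $G_l$ is a sum of at most $1+h$ terms. The intervals $[p(l),l]$ have at most $h$ different lengths, and those of equal length are disjoint. By \eqref{eq:ratio} and \eqref{eq:incr},
\[
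\E_\mu[\mathbf u^\top K^{-1}\mathbf u]\le2(1+h)(1+4h)\le9(1+h)^2 .
\]

\emph{General learners.} Let $b=\lceil\sqrt L\rceil$. Multiples of $b$ have no parent and $v_l=1/2$. Other layers have $p(l)=l-1$ and $v_l=1/(2b)$. The laws of $z_l$ and of $(z_{l-1},x_l)$ are determined by the occupancy measure, so under $\mu$ they are at most twice their laws under $\mu_\rho$. With $\bar u_l=\E_\rho[y\mid x_l]$,
\[
\E_\mu(u_l-u_{l-1})^2\le4\E_\rho(u_l-\bar u_l)^2+4\E_\rho(\bar u_l-u_{l-1})^2=4\E_\rho(u_l-u_{l-1})^2 .
\]
The equality holds because $\E_\rho[u_l\mid z_{l-1},x_l]=\bar u_l$. At most $b$ layers have no parent, and $\E_\mu u_l^2\le2$. By \eqref{eq:incr}, $\E_\mu[\mathbf u^\top K^{-1}\mathbf u]\le4b+2b\cdot16=36b$. \qed

\subsection{Proof of Lemma \ref{lem:reg}}
Set $\beta=\Gamma^2/n$, $\nu=\min\{1,\beta^2/(4n^3)\}$ and $\delta=\nu/(4L)$.

\emph{The value function.} Fix a countable dense set of matrices with columns in $\T$, closed under rational scaling. Let $W_0=0$ and
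\[
W_{k+1}(\rho)=\sup_A\big\{g(\rho,A)^2+\E W_k(\rho+A\theta)\big\},
\]
where $A$ ranges over the members of that set that are admissible at $\rho$. These functions are Borel and increase with $k$. Choosing the first nearly optimal matrix at each step defines a plan, so $0\le W_k\le\Gamma^2$. By monotone convergence, their limit $W$ satisfies
\begin{equation}\label{eq:dp}
W(\rho)\ge g(\rho,A)^2+\E W(\rho+A\theta)
\end{equation}
for all such $A$.

\emph{Smoothing.} Let $\omega$ have a smooth density on the affine hull of $\Delta$, with compact support in $\Delta^\circ$. Put $\rho_\omega=(1-\delta)\rho+\delta\omega$ and $\bar W(\rho)=\E W(\rho_\omega)$. Then $\bar W$ is smooth on a relative neighborhood of $\Delta$. Derivatives below are taken along $\T$.

Apply \eqref{eq:dp} at $\rho_\omega$ with the matrix $\epsilon(1-\delta)A$, where $\epsilon(1-\delta)$ is small and rational. Average over $\omega$ and expand to second order in $\epsilon$. The coordinates of $\theta$ are independent and centered, with variance $\frac13-\frac2{\pi^2}<\frac2{15}$, and $15(1-\delta)^2\ge8$. Letting $\epsilon\to0$ gives
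\begin{equation}\label{eq:hess}
-\tr\big(A^\top\nabla^2\bar W(\rho)A\big)\ge8\,\E\,g(\rho_\omega,A)^2\qquad(\rho\in\Delta).
\end{equation}
By continuity this holds for every $A$ with columns in $\T$. In particular, $\bar W$ is concave. Define
\[
R(\rho)=2\Gamma^2-\bar W(\rho)-\beta\sum_z\sqrt{\rho(z)},\qquad R_0(\rho)=-\bar W(\rho)+\frac\beta8\|\rho\|_2^2 .
\]
Then $R$ is strictly convex with values in $[0,2\Gamma^2]$, the difference $R-R_0$ is convex, and $\nabla^2R_0\succeq\frac\beta4I$. At a point with a zero coordinate, $R$ has slope $-\infty$ toward any positive point. This proves (i).

Now fix $\rho$ and $\sigma\neq0$. Call a pair \emph{heavy} if $\rho(z)\ge\nu$, and let $H$ be the event that all visited pairs are heavy.

\emph{Trajectories in $H$.} Let $\Sigma_H=\E_\rho[\hat\sigma\hat\sigma^\top\ind_H]/\|\sigma\|^2$. Occupancies of states and pairs under $\rho_\omega$ and $\rho$ differ by at most $\delta$, so \eqref{eq:ratio} applies on $H$. Define
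\[
\sigma'(z)=\frac{\sigma(z)\rho_\omega(z)}{2\|\sigma\|\rho(z)}
\]
on heavy pairs, and $\sigma'(z)=0$ elsewhere. By monotonicity $\|\sigma'\|\le1$, and by \eqref{eq:ratio}, $\Sigma(\rho_\omega,\sigma')\succeq\Sigma_H/8$. With $Q=\nabla^2R_0(\rho)$, inequality \eqref{eq:hess} therefore gives
\[
\tr(A^\top QA)\ge\big(\tr[(A^\top\Sigma_HA)^{1/2}]\big)^2 .
\]
Let $Q^{-1}$ be the inverse on $\T$, extended by zero on $\T^\perp$. For $A=Q^{-1}\Sigma_H^{1/2}$, the left side is $\tr(\Sigma_HQ^{-1})$ and the right side is its square. Hence $\tr(\Sigma_HQ^{-1})\le1$.

On $H$ we have $\|\hat\sigma\|_2\le\sqrt L/\nu$. Also $D_R\ge D_{R_0}\ge\frac\beta8\|\rho'-\rho\|_2^2$. So the objective defining $S_\eta$ is negative unless $\|\rho'-\rho\|_2\le8\eta\sqrt L/(\beta\nu)$. By uniform continuity of $\nabla^2R_0$ on $\Delta$, there is $\eta_0>0$, independent of $\rho$ and $\sigma$, such that $\nabla^2R_0\succeq Q/2$ within this radius for all $\eta\le\eta_0$. There, $D_R(\rho'\|\rho)\ge\frac14(\rho'-\rho)^\top Q(\rho'-\rho)$. Thus $S_\eta\le\eta\,\hat\sigma^\top Q^{-1}\hat\sigma$ on $H$, and $\E_\rho[S_\eta\ind_H]\le\eta\|\sigma\|^2$.

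\emph{Other trajectories.} The Bregman divergence of $-\beta\sqrt{\cdot}$ from $r$ to $r'$ is $\beta(\sqrt r-\sqrt{r'})^2/(2\sqrt r)$, and $r-r'\le2\sqrt r(\sqrt r-\sqrt{r'})$. Since $\hat\sigma\ge0$, maximizing each coordinate separately gives, on every trajectory,
\begin{equation}\label{eq:light}
S_\eta\le\frac{2\eta}\beta\sum_{z\in\tau}\frac{\sigma(z)^2}{\sqrt{\rho(z)}}.
\end{equation}
We have $\Pr(H^c)\le n\nu$, so $\Pr(z\in\tau,\,H^c)\le\sqrt{\rho(z)n\nu}$. Therefore
\[
\E_\rho[S_\eta\ind_{H^c}]\le\frac{2\eta}\beta\,n\sqrt{n\nu}\,\|\sigma\|_\infty^2\le\eta\|\sigma\|^2 .
\]
Adding the two cases proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:up}}
Write $\lambda_t=1/\eta_t$, $S_t=S_{\eta_t}(\rho_t,\hat\sigma_t)$ and $C_t=\sum_{s\le t}\hat c_s$. Let $F_t=\min_\rho\{\langle\rho,C_t\rangle+\lambda_tR(\rho)\}$ and $F_0=0$. By first-order optimality of $\rho_t$, every $\rho\in\Delta$ satisfies
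\begin{align*}
\langle\rho,C_t\rangle+\lambda_tR(\rho)
&\ge\langle\rho_t,C_{t-1}+M_t\rangle+\lambda_tR(\rho_t)+\lambda_tD_R(\rho\|\rho_t)+\langle\rho,\hat\sigma_t\rangle\\
&\ge F_{t-1}+\langle\rho_t,\hat c_t\rangle-S_t .
\end{align*}
The second line uses $R\ge0$ and that $\lambda_t$ is nondecreasing. Minimizing over $\rho$ and summing gives
\begin{equation}\label{eq:ftrl}
\sum_{t=1}^T\langle\rho_t-\rho^*,\hat c_t\rangle\le\lambda_TR(\rho^*)+\sum_{t=1}^TS_t .
\end{equation}
The left side has expectation $\E[\reg_T(\rho^*)]$. The right side is at most $4\Gamma^2\lambda_{T+1}$.

Since $0\le S_t\le\langle\rho_t,\hat\sigma_t\rangle\le L$, we have $\lambda_{t+1}-\lambda_t\le\lambda_1\le\lambda_t$. Hence $\lambda_{t+1}^2-\lambda_t^2\le3\lambda_tS_t/(2\Gamma^2)$. Lemma \ref{lem:reg} then gives
\[
\E\lambda_{T+1}^2\le\lambda_1^2+3\Gamma^{-2}\,\E\sum_t\|\sigma_t\|^2 .
\]
Jensen's inequality and $4\sqrt3<7$ complete the proof. \qed

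\subsection{Proof of Theorem \ref{thm:low}}
The upper bound follows from Theorem \ref{thm:up}. The proof of the lower bound does not assume $\Gamma<\infty$.

\emph{Phases.} Let $A_z$ denote row $z$ of $A$, as a column vector. Admissibility gives $\|A_z\|_2\le\rho(z)/(8L)$, and hence $g\le\sqrt n$. Fix $k$, and let $\Lambda\in(0,kn]$ be the supremum of the values of plans of length at most $k$. Fix a plan of length $k$, and write $g_j=g(\rho^j,A^j)$ and $X=\sum_jg_j^2$. All coordinates of all $\rho^j$ exceed a deterministic $\rho_{\min}>0$. Constants in $O(\cdot)$ may depend on the instance and the plan, but not on $T$ or the learner. Define
\[
a_j=\min\Big\{g_j^2,\ \Lambda-\sum_{i<j}a_i\Big\},\qquad N_j=\lfloor Ta_j/\Lambda\rfloor .
\]
Then $\sum_jN_j\le T$ and $\sum_ja_j=\min\{X,\Lambda\}$. The remainder of a plan is again a plan, so
\[
\E X^2\le2\,\E\sum_jg_j^2\sum_{i\ge j}g_i^2\le2\Lambda\,\E X .
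\]
Since $\min\{X,\Lambda\}\ge X-X^2/(4\Lambda)$, it follows that
\begin{equation}\label{eq:trunc}
\E\sum_ja_j\ge\tfrac12\E X .
\end{equation}

The adversary draws $\theta^1,\dots,\theta^k$ in advance, takes $\rho^*=\rho^{k+1}$, and runs consecutive phases of lengths $N_j$. In unused episodes it plays $c_t=M_t=\frac12\one$. We show that, given everything before phase $j$, including $\theta^1,\dots,\theta^{j-1}$, the expected regret in that phase is at least
\begin{equation}\label{eq:phase}
\frac{g_j\sqrt{N_j}}{55\,\kappa}-O(1).
\end{equation}

\emph{The costs in one phase.} Drop the index $j$. The phase does not use later $\theta$'s, so in expectation we may replace $\rho^*$ by $\rho+A\theta$. Let $\sigma$ be a measurably chosen maximizer in \eqref{eq:g}. With $V^{-1/2}$ denoting a pseudoinverse, put
\[
Y=A^\top\hat\sigma,\qquad V=\E_\rho[YY^\top],\qquad U(z)=\E_\rho[V^{-1/2}Y\mid z\in\tau].
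\]
Then $\tr V^{1/2}=g$, $\|U(z)\|_2^2\le n/\rho_{\min}$, and
\begin{equation}\label{eq:gain}
\sum_z\sigma(z)A_zU(z)^\top=\E_\rho[Y(V^{-1/2}Y)^\top]=V^{1/2}.
\end{equation}
Set $\epsilon=1/(\kappa\sqrt N)$, $\zeta=\rho_{\min}/(8Ln)$ and $b=1/(2\max_z\|e_z\|)$, where the $e_z$ are the coordinate vectors. If $N=0$ or $\epsilon n^{3/2}>b\zeta$, then $N=O(1)$ and constant costs give \eqref{eq:phase}. So assume $\epsilon n^{3/2}\le b\zeta$.

The predictor throughout the phase is $M_t=\frac12\one-\frac14\sigma$. Let $\bar\theta_t$ and $\Omega_t$ be the posterior mean and covariance of $\theta$ given the trajectories and costs observed before episode $t$. Put $\bar\rho_t=\rho+A\bar\theta_t$. Given these observations, the learner's private randomness is independent of $\theta$. Averaging over it gives a trajectory law $\mu_t$ and an occupancy measure $\rho_t$, both of which the adversary can compute. There are two cases.
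\begin{enumerate}
\item[(a)] If $\rho_t(z)>\bar\rho_t(z)+\zeta$ for some $z$, take the first such $z$ and play $c_t=\frac12\one+be_z$.
\item[(b)] Otherwise, draw a fresh $G\sim N(0,K)$ with $K$ from Lemma \ref{lem:mask}. For $z$ in layer $l$, play
\[
c_t(z)=M_t(z)+\tfrac12\sigma(z)\,\ind\big\{G_l>\epsilon\langle U(z),\theta-\bar\theta_t\rangle\big\}.
\]
\end{enumerate}
In both cases $0\le M_t\le c_t\le\one$, $\|c_t-M_t\|\le1$ and $\|c_t-\frac12\one\|\le1$.

\emph{Regret in one episode.} In case (b), Taylor expansion of the normal distribution function gives
\[
\E[c_t(z)\mid\theta,\text{past}]=\frac12-\frac{\epsilon\,\sigma(z)}{2\sqrt{2\pi}}\langle U(z),\theta-\bar\theta_t\rangle+O(\epsilon^3).
\]
Write $\rho_t-\rho-A\theta=(\rho_t-\bar\rho_t)-A(\theta-\bar\theta_t)$. The constant $\frac12$ contributes no regret, because all occupancy measures have mass $L$. The term $\rho_t-\bar\rho_t$ contributes only $O(\epsilon^3)$, because $\theta-\bar\theta_t$ is centered given the past. By \eqref{eq:gain}, the expected regret given the past is
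\begin{equation}\label{eq:one}
\frac{\epsilon}{2\sqrt{2\pi}}\tr(V^{1/2}\Omega_t)+O(\epsilon^3).
\end{equation}
In case (a) it is at least $b\zeta\ge\epsilon gn\ge\epsilon\tr(V^{1/2}\Omega_t)$. So \eqref{eq:one} is a lower bound in both cases.

\emph{Information in one phase.} We use the van Trees argument \cite{gill}. The observations of the phase before episode $t$ take finitely many values $o$. Their probabilities $p_\theta(o)$ are smooth and positive in $\theta$. Fix a unit vector $e$. The score $\partial_e\log p_\theta$ is a sum of martingale differences, one for each episode, and episodes of type (a) contribute zero.

Consider an episode of type (b). The vectors $\rho_t$ and $\bar\rho_t$ have equal mass, so $\|\rho_t-\bar\rho_t\|_\infty\le n\zeta$. Hence $|\rho_t-\rho|\le\rho/(4L)$. Given the past, the law of the trajectory does not depend on $\theta$. Given also the trajectory, the observed costs are a function of a Gaussian vector with covariance $K$. The derivative of its mean in direction $e$ is $-\epsilon\mathbf u$, where $u(z)=\langle e,U(z)\rangle$. Taking a function of the data cannot increase Fisher information. Apply Lemma \ref{lem:mask} to $y=\langle e,V^{-1/2}Y\rangle$, for which $\E_\rho y^2\le1$. The episode contributes information at most
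\[
\epsilon^2\,\E_{\mu_t}[\mathbf u^\top K^{-1}\mathbf u]\le\epsilon^2\kappa^2=1/N .
\]
The prior $q$ has information $\pi^2$ in every direction. Thus the joint score $s=\partial_e\log(q(\theta)p_\theta(o))$ satisfies $\E s^2\le\pi^2+1$.

Since $q$ vanishes on the boundary of the cube, integration by parts gives $\E[s\,\langle e,\theta-\bar\theta_t\rangle]=-1$. By Cauchy--Schwarz, $\E\Omega_t\succeq I/(\pi^2+1)$. Now sum \eqref{eq:one} over the phase. Using $N\epsilon^3=O(1)$ and $2\sqrt{2\pi}(\pi^2+1)<55$, we obtain \eqref{eq:phase}.

\emph{Summing the phases.} We have $g_j\sqrt{N_j}\ge a_j\sqrt{T/\Lambda}-O(1)$. By \eqref{eq:trunc}, the total expected regret is at least
\[
\frac{\E X}{110\,\kappa}\sqrt{\frac T\Lambda}-O(1).
\]
Some value of $(\theta^1,\dots,\theta^k)$ attains this average. It defines an adversary and a fixed comparator. Let $T\to\infty$, then take plans with $\E X\to\Lambda$, and finally let $k\to\infty$. This proves the lower bound.

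\emph{Finiteness of $\Gamma$.} Inequalities \eqref{eq:light} and \eqref{eq:ftrl} also hold for the regularizer $n-\sum_z\sqrt{\rho(z)}$, with $\beta=1$ and constant stepsize $T^{-1/2}$. This learner does not involve $\Gamma$ and has regret at most $3n\sqrt T$. The lower bound therefore implies $\Gamma<\infty$. \qed

\subsection{Proofs of Corollaries \ref{cor:free} and \ref{cor:sum}}
A learner without predictors is one that ignores $M_t$. So Theorem \ref{thm:low} gives $\Gamma\le110\kappa B$, and Corollary \ref{cor:free} follows from Theorem \ref{thm:up}.

For Corollary \ref{cor:sum}, define $\|\sigma\|^2=\min\sum_i\|\sigma^{(i)}\|_{(i)}^2/w_i$ over decompositions $\sigma=\sum_i\sigma^{(i)}$. Rescaling the components coordinatewise shows that this norm is monotone, and that a nonnegative $\sigma$ has a nonnegative optimal decomposition.

The trace in \eqref{eq:g} is the nuclear norm of the matrix with rows $\sqrt{\mu_\rho(\tau)}\,\hat\sigma(\tau)^\top A$, so it is a seminorm in $\sigma$. Let $g_{(i)}$ denote \eqref{eq:g} for the $i$th norm. The triangle and Cauchy--Schwarz inequalities give $g^2\le\sum_iw_ig_{(i)}^2$. Plans do not depend on the norm, so $\Gamma^2\le\sum_iw_i\Gamma_i^2$. Since $\E\sum_t\|\sigma_t\|^2\le\sum_iE_i/w_i$, Theorem \ref{thm:up}, applied to a rescaling of this norm, completes the proof. \qed

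\subsection{Proof of Theorem \ref{thm:ext}}
The preceding proofs use three properties of $\Delta$: it is a polytope, its relative interior consists of positive vectors, and its elements are occupancy measures of the MDP being traversed. The new $\Delta$ has the first two properties, and the third holds after restriction to any one MDP.

In Lemma \ref{lem:reg}, $g$ now dominates the trace for each MDP. So a single $R$ satisfies (ii) whichever MDP generates the trajectory. Algorithm \ref{alg} runs the policy induced by the restriction of $\rho_t$ to the announced MDP. Its estimator is unbiased because $\sigma_t$ vanishes elsewhere. The proof of Theorem \ref{thm:up} uses optimality only as an inequality, so it also covers iterates on the relative boundary.

In the lower bound, phase $j$ announces an MDP attaining $g(\rho^j,A^j)$. Restrict $\one$, $\rho_t$, $\bar\rho_t$ and $U$ to that MDP. Cases (a) and (b) never require the learner to play within $\Delta$, so the proof applies as written. Finally, for a fixed adversary the expected regret is linear in $\rho^*$, so it is maximized by a member of $\Pi$. \qed

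\subsection{Proof of Theorem \ref{thm:gap}}
Here and below we use optimistic exponential weights $p_t$ over $N$ policies. Suppose $\hat e_t(i)\ge0$ is an unbiased estimate of the total prediction error of policy $i$. Inequality \eqref{eq:ftrl} with the entropy regularizer, together with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, bounds the expected regret by
\begin{equation}\label{eq:hedge}
\frac{\log N}\eta+\frac\eta2\,\E\sum_{t,i}p_t(i)\hat e_t(i)^2 .
\end{equation}

Let $m=8k^2$. The first action selects a site on the cycle $\mathbb Z_m$. In each of the remaining $k^2$ layers, the state is the current site and the two actions move it by $\pm1$. For $1\le i\le k$, let $q_i$ be the occupancy measure of the simple random walk started at $8ki$. Let $q_0$ be that of the walk with a uniform start, so $q_0$ is uniform on each layer. The policies of the class have occupancy measures $(q_0+q_i)/2$ for $0\le i\le k$.

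\emph{General learners.} With probability $\frac12$, run the walk $q_i$ with $i\sim p_t$. Otherwise, choose a uniform site and a uniform direction, and keep that direction for the whole episode. This straight motion also has occupancy measure $q_0$, so the learner's expected cost is that of the mixture $p_t$.

Estimate $\sigma_t(z)$ by $\tilde\sigma_t(z)=2\sigma_t(z)/q_0(z)$ if $z$ is visited in a straight episode, and by zero otherwise. This estimate is unbiased, and $\langle q_0,\tilde\sigma_t\rangle\le2L$.

The gap between a straight path and a random walk changes by $0$ or $2$ at each step, with equal probability and in one direction. Its total change is less than $m$. So the two paths meet in at most one stretch, of expected length at most two. Including layer $0$, this gives $\langle q_i,\tilde\sigma_t\rangle\le6m$ for $i\ge1$. All estimates are therefore $O(L)$, and \eqref{eq:hedge} gives regret $O(L\sqrt{T\log L})$.

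\emph{Markov learners.} By Theorem \ref{thm:ext}, it suffices to prove $\Gamma^2=\Omega(L^2k)$. Consider the points
\[
\rho=\Big(1-\sum_{i=1}^kp_i\Big)q_0+\sum_{i=1}^kp_iq_i,\qquad p_i=\frac{1+s_i}{4k},\quad|s_i|\le\tfrac12,
\]
which lie in $\Delta^\circ$. Start at $s=0$ and let $\epsilon=1/(32L)$. At each step, add $\epsilon\theta_i$ to every \emph{active} $s_i$, meaning one with $|s_i|\le\frac14$. Column $i$ of $A$ is then $\epsilon(q_i-q_0)/(4k)$ for active $i$, and the other columns are zero. The step is admissible because $|A\theta|\le2\epsilon\rho$. Run $1/(32\epsilon^2)$ steps. By Kolmogorov's inequality, each $i$ stays active throughout with probability at least $\frac12$.

Fix a layer $l\ge1$, and let $I_i$ be its pairs with sites in $8ki+\{-4k,\dots,4k-1\}$. Chebyshev's inequality gives $q_i(I_i)\ge\frac{15}{16}$. By symmetry $\sum_{j\ge1}q_j(I_i)=1$, so $\rho(I_i)\le\frac3{2k}$. Also $q_0\le2\rho$. By Cauchy--Schwarz,
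\[
\sum_{z\text{ in layer }l}\frac{q_i(z)(q_i(z)-q_0(z))}{\rho(z)}\ge\frac{q_i(I_i)^2}{\rho(I_i)}-2\ge\frac k2-2\ge\frac k4 .
\]

Let $\sigma$ be the indicator of the layers $l\ge1$, and let $Y=A^\top\hat\sigma$. Let $r_i\ge1/(8k)$ be the probability of starting at $8ki$, and let $X_i$ be the indicator of that event divided by $\sqrt{r_i}$. The $X_i$ are orthonormal under $\mu_\rho$. Given that start, the trajectory is the walk $q_i$. Duality of the nuclear and operator norms therefore gives
\[
g(\rho,A)\ge\sum_i\E_\rho[X_iY_i]\ge\sum_{i\text{ active}}\frac\epsilon{4k}\cdot\frac1{\sqrt{8k}}\cdot k^2\cdot\frac k4 .
\]
Hence $\E g^2\ge(\E g)^2=\Omega(\epsilon^2k^5)$ at every step, and $\Gamma^2=\Omega(k^5)=\Omega(L^2k)$. \qed

\subsection{Proof of Theorem \ref{thm:graph}}
\emph{Upper bound.} Let $\rho^a$ be the occupancy measure of first action $a$. As in \cite{eldowa}, use exponential weights with $\hat e(a)=\langle\rho^a,\hat\sigma\rangle$. This is a Markov learner, and
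\[
\E\sum_ap(a)\hat e(a)^2\le2\sum_z\sigma(z)^2\,\frac{\sum_ap(a)\rho^a(z)^2}{\rho(z)} .
\]
If $\|\sigma\|\le1$, then layer $0$ and $y_\bot$ each contribute at most one to the last sum. Let $p_j=\sum_ip(j,i)$, and let $r_j$ be the total mass on the neighbors of $j$. By concavity, the states $y_{j,1},\dots,y_{j,m}$ contribute at most
\[
\frac1J\sum_i\frac{p(j,i)+r_j/m^2}{p(j,i)+r_j/m}\le\frac1J\Big(\frac{mp_j}{p_j+r_j}+1\Big).
\]
For positive vertex weights on any undirected graph, $\sum_jp_j/(p_j+r_j)\le\alpha$ \cite{mannor}. The second moment is thus at most $2(J\alpha+3)$. Inequality \eqref{eq:hedge} and Theorem \ref{thm:low} give $\Gamma=O(\sqrt{J\alpha\log J})$.

\emph{Lower bound.} Fix a maximum independent set $I$. Call the $N=m\alpha\ge4$ actions in $I\times[m]$, and their states $y_{j,i}$, \emph{candidates}. The predictor is one on the other first actions and zero elsewhere. In the null environment, errors are zero on layer $0$ and independent Bernoulli$(\frac12)$ on layer $1$. Each of $N$ alternatives lowers the mean at one candidate state by $\epsilon=\frac18\sqrt{JN/T}$, which is at most $\frac14$ for large $T$.

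If the learner plays non-candidates more than $T/J$ times in expectation under the null, its regret is at least $T/J$. Otherwise it visits candidate states at most $2T/J$ times in expectation, since a candidate action reaches one with probability $1/J$. Each visit to the altered state contributes at most $4\epsilon^2$ to the KL divergence from the null. By Pinsker's and Jensen's inequalities, the average total variation distance to the alternatives is at most $\sqrt{4\epsilon^2T/(JN)}=\frac14$.

So under some alternative, the best action is played at most $T/N+T/4\le T/2$ times in expectation. Every other action loses at least $\epsilon/J$ per play, and the regret is at least $\epsilon T/(2J)=\sqrt{J\alpha T}/16$. Theorem \ref{thm:up} gives $\Gamma\ge\sqrt{J\alpha}/112$.

\emph{Hardness.} An $n^{1/6-\epsilon}$-approximation of $\Gamma$, with $\epsilon$ as in the theorem, would approximate $\alpha$ within $O(J^{1-6\epsilon}\log J)$. Approximating the independence number within $J^{1-\epsilon}$ is NP-hard for every fixed $\epsilon>0$ \cite{zuckerman}. \qed

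\end{document}
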